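# How Many Clusters Does Cluster-Then-Predict Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Haghtalab and Zhao study online calibration on the unobserved components of a mixture. They obtain $\tilde O(\sqrt T)$ error by covering all plausible clusterings, and slower, separation-dependent rates by clustering first and predicting afterwards. We determine how far the second approach can be improved, as a function of the number $m$ of soft clusters passed to a black-box forecaster. For $k$ unit-variance Gaussians on the line, with bounded means and no separation, the optimal likelihood calibration error is $\Theta(T)$ for $m<k$, $\Theta(T^{3/4})$ for $k\le m\le 2k-3$, $\Theta(T^{k/(2k-1)})$ for $m=2k-2$, and $\Theta(\sqrt T)$ for $m\ge 2k-1$. We also find the complete trade-off for two components in any dimension. In dimension $d\ge k$, the number of clusters needed for $\sqrt T$ error is $\Theta(kd+k^3)$, which can far exceed the number of parameters. With unknown covariances, a number of clusters independent of $T$ still gives $\tilde O(\sqrt T)$. For discriminant calibration error, no fixed number of clusters gives sublinear error.

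## 1 Introduction

When the groups that matter are missing from the data, a common remedy is to estimate them and then ask for good predictions on the estimates. Dai, Haghtalab and Zhao [DHZ24] formalize this practice. Their groups are the components of a mixture, and a forecaster should be calibrated on each component when individuals are weighted by their posterior probability of belonging to it.

They compare two methods. *Cluster-then-predict* estimates the components and calibrates on the estimates. For two Gaussians, they bound its error by $\tilde O(T^{2/3})$ with separation and $\tilde O(T^{12/13})$ without. Their *multi-objective* method calibrates on a cover of all plausible clusterings, whose size grows with $T$. It achieves $\tilde O(\sqrt T)$ without separation.

Part of this gap comes from using a single exploration phase, and can be removed by re-clustering at doubling times. A more basic obstacle remains. Even with known variances, $n$ samples determine a $k$-component mixing distribution only to accuracy $n^{-1/(4k-2)}$ [HK18, WY20]. Must a method that commits to one clustering inherit this rate?

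### 1.1 Spanning subpopulations instead of recovering them

Calibration bias is linear in the group weights. A forecaster calibrated on some clusters is therefore calibrated on their bounded linear combinations. The estimated clusters need not resemble the true groups, as long as they nearly span them.

For example, suppose two Gaussians on the line almost coincide. Their weights cannot be recovered, but every plausible posterior is nearly affine in $x$. Two clusters spanning $1$ and $x$ approximate all of these posteriors, and a third cluster can correct the curvature. This suggests measuring a method by its number of clusters.

### 1.2 Our approach

We let the clustering stage output any soft partition into $m$ clusters, and treat the forecaster as a black box that is calibrated on them. The dimension $d$ and the number $k$ of components are fixed as $T$ grows.

**1) The exact trade-off.** For identity covariances, when $d=1$ or $k=2$, we prove the following rates.

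| Number of clusters | Optimal error |
|---|---|
| $m<k$ | $\Theta(T)$ |
| $k\le m<(k-1)(d+1)$ | $\Theta(T^{3/4})$ |
| $m=(k-1)(d+1)$ | $\Theta(T^{k/(2k-1)})$ |
| $m>(k-1)(d+1)$ | $\Theta(\sqrt T)$ |

All four lower bounds, and the first two upper bounds, hold for every $d$ and $k$. In particular, $k$ clusters give the exponent $3/4$ however large $k$ is.

**2) A cubic threshold in high dimension.** The mixture has $O(kd)$ parameters, so one might expect $O(kd)$ clusters to give $\sqrt T$ error. For $d\ge k$, we show that the right number is $\Theta(kd+k^3)$.

**3) Where cluster-then-predict inherits the hardness of clustering.** With unknown covariances in a compact set, a constant number of clusters gives $\tilde O(\sqrt T)$ without separation. If individuals are instead assigned to their most likely component, every constant number of clusters incurs linear error. So the contrast drawn in [DHZ24] is real for hard assignments, and disappears for posterior weights once enough clusters are allowed.

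### 1.3 Related work

**Multicalibration and proxy groups.** We use online multicalibration [HKRR18, GJNPR22, HJZ23] as a subroutine. Its closure under linear combinations is well known (e.g., [GKRSW22]). Diana et al. [DGK+22] learn proxies for downstream fairness from data with group labels. Bharti et al. [BCYS25] bound true-group calibration error using the error rates of given proxies. Our clusters are learned without group labels, and may individually be poor proxies. We know of no earlier bounds on the trade-off between their number and the calibration error.

**Learning mixtures.** Sharp rates for estimating mixtures appear in [HP15, HK18, WY20, DWYZ23]. We borrow moment matching and the Hermite moment estimator from this literature. Polynomials that nearly vanish on the means appear in [Lin89, DK20]. Real algebraic geometry was used to obtain non-explicit polynomial bounds for mixtures in [BS15].

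**Approximation theory.** Our lower bounds are arguments about Kolmogorov widths [Pin85], applied to sets of indistinguishable models. The upper bounds use classical tools: orthogonal polynomials, bases of maximal determinant, and multiplication matrices for finite point sets.

## 2 Preliminaries

**The generative model.** Fix $d\ge1$, $k\ge2$ and $R\ge1$. A *mixing measure* is a probability measure $G=\sum_{j\le k}w_j\delta_{\mu_j}$ with $w_j\ge0$ and $|\mu_j|\le R$. With $\phi$ the standard Gaussian density on $\mathbb R^d$, put
$$p_G(x)=\sum_j w_j\phi(x-\mu_j),\qquad f(j\mid x)=\frac{w_j\phi(x-\mu_j)}{p_G(x)}.$$
A *model* consists of $G$ and an arbitrary conditional law of $y\in\{0,1\}$ given $x\sim p_G$. We assume no separation and no lower bound on the weights.

**Online prediction.** The pairs $(x_t,y_t)$ are i.i.d. After seeing $x_t$ and the past, the forecaster predicts $\hat y_t\in[0,1]$. Fix an integer $\lambda\ge1$. For $v\in\{0,1/\lambda,\dots,1\}$, write $\hat y\in v$ if $|\hat y-v|\le1/(2\lambda)$. For a function $u$ and a set $I$ of rounds, let
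$$\mathrm{Cal}_I(u)=\max_v\Big|\sum_{t\in I}u(x_t)\,\mathbf 1[\hat y_t\in v]\,(\hat y_t-y_t)\Big|.$$
The *likelihood calibration error* of [DHZ24] is $\mathbf{LCE}=\max_j\mathrm{Cal}_{[T]}(f(j\mid\cdot))$. Their *discriminant calibration error* $\mathbf{DCE}$ replaces $f(j\mid x)$ by $\mathbf 1[j=\arg\max_i f(i\mid x)]$.

### 2.1 Cluster-then-predict as a reduction

An *$m$-clustering* is a tuple $h=(h_1,\dots,h_m)$ of nonnegative measurable functions that sum to one.

**Definition 2.1.** An *$m$-cluster scheme* divides $[T]$ in advance into consecutive phases. Before each phase, it chooses an $m$-clustering $h$ from the features seen so far, possibly at random. A forecaster is *valid* for the scheme and a model if, in every phase $I$,
$$\mathbb E\max_i\mathrm{Cal}_I(h_i)\le K\sqrt{|I|}.$$
We write $\mathrm{Err}_m(T)$ for the infimum over schemes of the supremum of $\mathbb E\,\mathbf{LCE}$ over models and valid forecasters.

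Here $K\ge1$ is any constant large enough that an online multicalibration algorithm, restarted in each phase, is always valid. One can take $K=O(\sqrt{\log(2m\lambda)})$ [GJNPR22, HJZ23]. Thus $\mathrm{Err}_m$ measures what calibration on the estimated clusters guarantees about the true groups. It is not a limit on arbitrary learners.

### 2.2 Additional notation

Constants $c,C$, and those hidden in $\lesssim$, $O$, $\Omega$ and $\Theta$, may depend on $d,k,R,\lambda,m,K$. We write $\mathbb E_G$ for expectation over $z\sim G$, and set
$$\|G-G'\|=\max_{|\beta|\le2k}|\mathbb E_Gz^\beta-\mathbb E_{G'}z^\beta|.$$
Rotating coordinates, or moving the origin within the ball, changes $R$ and this distance by constant factors only.

The Hermite polynomial $\mathrm{He}_\beta(x)$ has mean $\mathbb E_Gz^\beta$ under $p_G$. Given $n$ features, let $\hat G=\sum_i\hat w_i\delta_{\nu_i}$ be a mixing measure whose moments of degree at most $2k$ are closest, in maximum norm, to the sample averages of these polynomials. Throughout, $\varepsilon=\|G-\hat G\|$. It is at most twice the largest error of the sample averages, so the Marcinkiewicz–Zygmund inequality gives
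$$\mathbb E\,\varepsilon^\ell\le C_\ell\, n^{-\ell/2}\quad\text{for every }\ell\ge1.\tag{1}$$
By merging atoms and adding atoms of weight zero, we list exactly $k$ distinct points $\nu_i$.

## 3 A first attempt: Fitting $k$ clusters

We begin with the true number of clusters, and develop the tools for all our upper bounds along the way.

**Proposition 3.1.** $\mathrm{Err}_k(T)=O(T^{3/4})$.

Posteriors are ratios of combinations of the functions $x\mapsto e^{\langle x,z\rangle}$, so we approximate these first. Say that a linear space $V$ of continuous functions has *residual* $r$ if, for every $|z|\le R$, some $A_z\in V$ satisfies
$$|e^{\langle x,z\rangle}-A_z(x)|\le C\,r(z)\,e^{C|x|}\quad\text{for all }x.$$

**Lemma 3.2.** Take $N\le2k$ distinct points of norm at most $R$ in $\mathbb R^s$, where $s\le d$. There is a vector $q(z)$ of polynomials, of degree at most $N$ and with $O(1)$ coefficients, that vanishes at these points and has the following properties.

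1. Some space of dimension at most $N$ has residual $|q|$.
2. Some space of dimension at most $N+N^2s$ has residual $|q|^2$.

The constants do not depend on the distances between the points.

*Proof.* Call the points $\nu_1,\dots,\nu_N$. Monomials of degree less than $N$ span all functions on them. Among tuples $b=(b_1,\dots,b_N)$ of such monomials with $b_1=1$, choose one maximizing $|\det(b_\beta(\nu_l))|$.

By Cramer's rule, every monomial of degree less than $N$ agrees on the points with a combination of the $b_\beta$ whose coefficients for $\beta\ge2$ lie in $[-1,1]$. Evaluating at $\nu_1$ bounds the remaining coefficient. A monomial $z_{i_1}\cdots z_{i_N}$ of degree $N$ also has a bounded expansion, because $\prod_l(z_{i_l}-\nu_{l,i_l})$ vanishes on all the points. Hence there are matrices $J_1,\dots,J_s$ with $O(1)$ entries such that
$$q_i(z)=z_ib(z)-J_ib(z)$$
vanishes on the points. Let $q=(q_1,\dots,q_s)$, $J_x=\sum_ix_iJ_i$ and $q_x=\sum_ix_iq_i$.

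Differentiate $e^{\tau\langle x,z\rangle}e^{(1-\tau)J_x}b(z)$ in $\tau$, integrate over $[0,1]$, and take the first coordinate. For all $x\in\mathbb C^s$, this gives
$$e^{\langle x,z\rangle}=\big(e^{J_x}b(z)\big)_1+\int_0^1e^{\tau\langle x,z\rangle}\big(e^{(1-\tau)J_x}q_x(z)\big)_1\,d\tau.\tag{2}$$
Call the first term $A^{(1)}_z(x)$. It lies in the span of the $N$ functions $(e^{J_x})_{1\beta}$, and the integral is $O(|q(z)|e^{C|x|})$. This proves the first claim.

For the second, replace $e^{\tau\langle x,z\rangle}$ inside the integral by $A^{(1)}_z(\tau x)$. The resulting approximant $A^{(2)}_z$ has error $O(|q(z)|^2e^{C|x|})$. It uses only the $N^2s$ further functions $x_i\int_0^1(e^{\tau J_x})_{1\beta}(e^{(1-\tau)J_x})_{1\gamma}\,d\tau$. ∎

The same identity gives a version of the usual comparison between moments and densities (cf. [DWYZ23]). Write $\Lambda_G=p_G/\phi$, and note that $\Lambda_G(x)\ge e^{-R|x|-R^2/2}$.

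**Lemma 3.3.** $|\Lambda_G(x)-\Lambda_{G'}(x)|\lesssim\|G-G'\|\,e^{C|x|}$. Consequently, $\chi^2(p_G\,\|\,p_{G'})\lesssim\|G-G'\|^2$.

*Proof.* Apply (2) to the union of the two supports, where the integral vanishes. For a standard Gaussian vector $Z$, we have $e^{\langle x,z\rangle-|z|^2/2}=\mathbb E_Ze^{\langle x+iZ,z\rangle}$. Thus
$$\Lambda_G(x)-\Lambda_{G'}(x)=\mathbb E_Z\big(e^{J_{x+iZ}}(\mathbb E_Gb-\mathbb E_{G'}b)\big)_1,$$
which gives the first bound. The second follows by integrating $\phi\,(\Lambda_G-\Lambda_{G'})^2/\Lambda_{G'}$. ∎

The next lemma turns a space with small residual into a scheme. Its proof is in Appendix A.

**Lemma 3.4.** Let $\alpha\in[1/4,1/2]$. Suppose that from $n$ and $\hat G$ we can build a space of dimension at most $m$ with residual $r$, and that $\Gamma=\varepsilon+\mathbb E_Gr+\mathbb E_{\hat G}r$ satisfies $\mathbb E\,\Gamma^4\lesssim n^{-4\alpha}$ uniformly in $G$. Then $\mathrm{Err}_m(T)=O(T^{1-\alpha})$.

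*Proof of Proposition 3.1.* Apply the first part of Lemma 3.2 to the $k$ fitted means. The polynomial $|q|^2$ has degree at most $2k$, has bounded coefficients, and vanishes on the support of $\hat G$. Hence $\mathbb E_G|q|\le(\mathbb E_G|q|^2)^{1/2}\lesssim\sqrt\varepsilon$. By (1), Lemma 3.4 applies with $\alpha=1/4$. ∎

## 4 Tight bounds: Varying the number of clusters

We now state the main results. Put
$$m_0=(k-1)(d+1),\qquad m_1=k(d+1)+k(k-1)\min\{d,k-1\}.$$

**Theorem 4.1.** For every $d\ge1$ and $k\ge2$,
$$\mathrm{Err}_m(T)=\begin{cases}\Theta(T)&m<k,\\ \Theta(T^{3/4})&k\le m<m_0,\\ \Omega(T^{k/(2k-1)})&m=m_0,\\ \Theta(\sqrt T)&m\ge m_1.\end{cases}$$
If $d=1$ or $k=2$, then the third bound is tight, and $\mathrm{Err}_m(T)=\Theta(\sqrt T)$ for every $m>m_0$.

**Theorem 4.2.** Let $s=\min\{d,\lfloor k/2\rfloor\}$. If $m<\binom s3$, then $\mathrm{Err}_m(T)=\Omega(T^{5/8})$. Consequently, for $d\ge k$, the least $m$ with $\mathrm{Err}_m(T)=O(\sqrt T)$ lies between two absolute constant multiples of $kd+k^3$.

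Section 4.1 gives a general lower bound, and Section 4.2 applies it to four families of mixtures. Section 4.3 proves the upper bounds. Section 4.4 treats unknown covariances and discriminant error.

### 4.1 Indistinguishable components as a tool for lower bounds

Suppose that a few mixtures cannot be told apart, but that their components together span more than $m$ directions. Any $m$-clustering must then miss a direction, and a valid forecaster can be biased along it.

**Lemma 4.3.** Fix integers $a\ge0$ and $N\ge1$. Suppose that for every small $\sigma>0$ there are mixing measures $G_1,\dots,G_N$, each with a marked atom $z_l$ of weight at least $1/(2k)$, such that:

1. $\|G_l-G_1\|\lesssim\sigma^{a+1}$ for all $l$.
2. There are functions $H_0,\dots,H_m$, independent of $\sigma$ and linearly independent on the unit ball. As $\sigma\to0$, each is the uniform limit on that ball of combinations $\sum_lc_l\,\phi(x-z_l)$ with $|c_l|\lesssim\sigma^{-a}$.

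Then $\mathrm{Err}_m(T)=\Omega(T^{1-a/(2a+2)})$.

*Proof.* Write $p_l=p_{G_l}$, and let $g_l$ be the posterior of the marked component under $G_l$. Set $\sigma=cT^{-1/(2a+2)}$. By Lemma 3.3, $\|p_l-p_1\|_1\lesssim\sigma^{a+1}$. For small $c$, the same lemma puts the law $P_l$ of $x_{1:T}$ under $G_l$ within total variation $1/(2N)$ of $P_1$.

*A missed direction.* Fix bounded functions $\psi_0,\dots,\psi_m$, supported on the unit ball, with $\int\psi_iH_{i'}=\mathbf 1[i=i']$. Given an $m$-clustering $h$, choose $\psi=\sum_i\gamma_i\psi_i$ with $\max_i|\gamma_i|=1$ and
$$\int\psi\,h_i\,p_1=0\qquad(i=1,\dots,m).$$
This is possible because there are $m$ homogeneous equations in $m+1$ unknowns. Some $H_i$ has $|\int\psi H_i|=1$. For small $\sigma$, the second assumption therefore gives
$$\max_l\Big|\int\psi(x)\,\phi(x-z_l)\,dx\Big|\gtrsim\sigma^a.\tag{3}$$

The ratios $p_1/p_l$ are bounded on the unit ball. So for a small constant $c'$, the functions $\zeta_l=\pm c'\psi\,p_1/p_l$ satisfy $|\zeta_l|\le1$. They also satisfy $\int\zeta_lh_ip_l=0$ for every $i$. Choose the signs so that
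$$B_l(h):=\int\zeta_l\,g_l\,p_l=c'\Big|\int\psi\,g_l\,p_1\Big|.$$
Replacing $p_1$ by $p_l$ in the last integral costs $O(\sigma^{a+1})$, and $g_lp_l$ is the marked weight times $\phi(x-z_l)$. By (3), every $m$-clustering satisfies $\sum_lB_l(h)\gtrsim\sigma^a$.

*A valid forecaster.* Let the labels be Bernoulli with mean $\eta=1/(4\lambda)$, independently of the features. Under $G_l$, predict
$$\hat y_t=\eta+\tfrac\eta2\,\zeta_l(x_t),$$
where $\zeta_l$ is built from the current clustering $h^{(t)}$. All predictions lie in bucket $0$ and in no other. Given the past, each term $h_i^{(t)}(x_t)(\hat y_t-y_t)$ has mean zero. Since $\sum_ih_i^2\le1$, a second moment calculation gives $\mathbb E\max_i\mathrm{Cal}_I(h_i)\le\sqrt{|I|}$ in every phase.

*Its error.* Under $G_l$,
$$\mathbb E_l\,\mathbf{LCE}\ge\mathbb E_l\sum_tg_l(x_t)(\hat y_t-y_t)=\frac\eta2\sum_t\mathbb E_lB_l(h^{(t)}).$$
The clusterings depend only on the features and the scheme's randomness, and $\int\min_l dP_l\ge1/2$. Since each $B_l$ is nonnegative, $\sum_l\mathbb E_lB_l(h^{(t)})\gtrsim\sigma^a$ for every $t$. Hence some $l$ has $\mathbb E_l\,\mathbf{LCE}\gtrsim T\sigma^a$. ∎

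**Remark 4.4.** The forecaster above is tailored to the model. It can be made valid on all models if $K$ is allowed an extra factor $\sqrt{\log T}$: switch to a standard algorithm once a cluster's running error exceeds $C\sqrt{|I|\log T}$. By Azuma's inequality, this happens on the hard model with probability at most $1/T$.

The bound also does not depend on the freedom to move within a bucket. If labels may depend on the current clustering, take $\hat y_t=1/2$ and $\Pr[y_t=1\mid x_t]=(1-\zeta_l(x_t))/2$.

### 4.2 Four families of hard mixtures

In each family, the limits are $\phi$ times polynomials times exponentials. Their linear independence follows from that of distinct exponentials over the polynomials.

**Fewer than $k$ clusters ($a=0$).** Take one fixed mixture with $k$ distinct means and equal weights, and mark each atom in turn. The $k$ component densities are independent. Lemma 4.3 gives $\Omega(T)$ for $m<k$.

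**Splitting one of $k-1$ components ($a=1$).** Start with equal weights on $k-1$ fixed distinct points $\nu_i$ in the open ball. For each $i\le k-1$ and $l\le d$, split $\nu_i$ equally into $\nu_i\pm\sigma e_l$, and mark each half in turn. All moments change by $O(\sigma^2)$.

Averaging the two halves gives the limit $\phi(x-\nu_i)$. Their difference divided by $2\sigma$ gives, up to sign, $\partial_l\phi(x-\nu_i)$. These are $m_0$ independent functions, so the error is $\Omega(T^{3/4})$ for $m<m_0$.

**Collapsing all $k$ components ($a=2k-2$).** Start with equal weights on distinct nodes $t_1,\dots,t_k\in(-1,1)$. The map
$$(w_1,\dots,w_k,t_2,\dots,t_k)\mapsto\Big(\sum_jw_jt_j^{\,r}\Big)_{r=0}^{2k-2}$$
has a nonsingular Jacobian. Indeed, a polynomial of degree at most $2k-2$ that vanishes at $t_1$ and doubly at $t_2,\dots,t_k$ is zero. By the implicit function theorem, we can move $t_1$ through a small interval while preserving these moments, keeping the nodes distinct and the weights at least $1/(2k)$. Fix $2k-1$ values of $t_1$ in this interval.

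For each value, choose $\xi_j$ so that $w_j\xi_j$ is proportional to $1/\prod_{i\ne j}(t_j-t_i)$ and $\xi_1=1$. Then $\sum_jw_j\xi_jt_j^{\,r}=0$ for $r\le k-2$. For each $v\in\{0,e_2,\dots,e_d\}$, put the weights $w_j$ on the points
$$\sigma t_je_1+\sigma^k\xi_jv,$$
and mark the first. In all these measures, the moments of $z_1^r$ agree for $r\le2k-2$, and the moments of $z_1^rz_l$ vanish for $r\le k-2$ and $l\ge2$. Every other moment is $O(\sigma^{2k-1})$.

Divided differences in $t_1$, divided by $\sigma^r$, converge to nonzero multiples of $\partial_1^r\phi$ for $r\le2k-2$. A further difference in $v$, divided by $\sigma^k$, gives $\partial_1^r\partial_l\phi$ for $r\le k-2$ and $l\ge2$. All coefficients are $O(\sigma^{-(2k-2)})$. The number of limits is
$$(2k-1)+(k-1)(d-1)=m_0+1.$$
Lemma 4.3 gives $\Omega(T^{k/(2k-1)})$ for $m\le m_0$.

**Rotating a cross-polytope ($a=3$).** Let $s=\min\{d,\lfloor k/2\rfloor\}\ge3$. For each triple $i<j<l$ in $[s]$ and each choice of signs, let $u_1=(\pm e_i\pm e_j\pm e_l)/\sqrt3$. Extend it to an orthonormal basis $u_1,\dots,u_s$ of $\mathbb R^s$. Take the uniform measure on the $2s$ points $\pm\sigma u_1,\dots,\pm\sigma u_s$, and mark $\sigma u_1$.

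These measures have the same moments through degree three, and their higher moments are $O(\sigma^4)$. For a fixed triple, sum the eight marked densities with the product of the signs as coefficient, and divide by $\sigma^3$. The limit is a nonzero multiple of $\partial_i\partial_j\partial_l\phi$. This gives $\binom s3$ independent limits, so the error is $\Omega(T^{5/8})$ for $m<\binom s3$.

Finally, $\mathrm{Err}_m(T)=\Omega(\sqrt T)$ for every $m$. With the labels of Lemma 4.3, the constant forecast $\eta$ is valid. Since the posteriors sum to one, its error is at least $|\sum_t(\eta-y_t)|/k$.

### 4.3 Matching upper bounds

**The bound with $m_1$ clusters.** Move the origin to $\nu_1$ and rotate so that the fitted means lie in the first $s=\min\{d,k-1\}$ coordinates. Moving the origin only multiplies our function spaces by a fixed exponential. Write $z=(z',z'')$ and $x=(x',x'')$ accordingly, and apply Lemma 3.2 in $\mathbb R^s$. Set
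$$A_z(x)=A^{(2)}_{z'}(x')+\langle x'',z''\rangle A^{(1)}_{z'}(x').$$
These functions lie in a space of dimension at most $k+k^2s+k(d-s)=m_1$. Expanding $e^{\langle x'',z''\rangle}$ to first order shows that the error is at most
$$C\big(|q(z')|^2+|z''|\,|q(z')|+|z''|^2\big)e^{C|x|}.$$
So $r(z)=|q(z')|^2+|z''|^2$ is a residual. It is a polynomial of degree at most $2k$, with bounded coefficients, that vanishes on the support of $\hat G$. Thus $\mathbb E_Gr\lesssim\varepsilon$, and Lemma 3.4 gives $O(\sqrt T)$.

**The sharp bounds for $d=1$.** Let $Q$ be monic of degree $m$ with roots in $[-R,R]$. Hermite interpolation of $z\mapsto e^{xz}$ at these roots has error at most $|Q(z)|\,|x|^me^{R|x|}/m!$. It therefore gives a space of dimension at most $m$ with residual $|Q|$. It remains to choose $Q$, which we do in Appendix B.

**Lemma 4.5.** Let $d=1$ and $0<\sigma\le1$. For every $\hat G$, there are monic polynomials $Q$ and $\tilde Q$, of degrees $2k-1$ and $2k-2$ and with roots in $[-R,R]$, such that for every $G$,
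$$\mathbb E_G|Q|\lesssim\varepsilon,\qquad \mathbb E_G|\tilde Q|\lesssim\sigma^{2k-2}\Big(1+\frac{\varepsilon}{\sigma^{2k-1}}\Big)^{2k-2}.$$

Take $\sigma=n^{-1/(4k-2)}$, and apply the lemma to both $G$ and $\hat G$. By (1), Lemma 3.4 applies with $\alpha=1/2$ for $m=2k-1$, and with $\alpha=(k-1)/(2k-1)$ for $m=2k-2$.

**The sharp bounds for $k=2$.** Choose coordinates in which $\hat G$ has mean zero and lies on the first axis. With $z=(z_1,z'')$,
$$e^{\langle x,z\rangle}=e^{x_1z_1}+\langle x'',z''\rangle+O\big((|z''|^2+|z_1||z''|)\,e^{C|x|}\big).$$
We have $\mathbb E_G|z''|^2\lesssim\varepsilon$. The mean $\bar z$ of $G$ has norm $O(\varepsilon)$. Since $G$ has two atoms, $z-\bar z$ is a scalar multiple of a fixed vector. Therefore
$$\mathbb E_G|z_1||z''|=\big|\mathbb E_G(z_1-\bar z_1)(z''-\bar z'')\big|+O(\varepsilon)\lesssim\varepsilon.$$
Apply the one-dimensional construction to the first marginals, and add the $d-1$ coordinates of $x''$ to the space. This gives $\alpha=1/2$ with $d+2$ functions, and $\alpha=1/3$ with $d+1$ functions.

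*Proof of Theorems 4.1 and 4.2.* The lower bounds are in Section 4.2. The upper bounds are the trivial bound $T$, Proposition 3.1, and the three constructions above. Additional clusters can be set to zero. For $d\ge k$, the least $m$ giving $O(\sqrt T)$ is thus at least $\max\{m_0+1,\binom{\lfloor k/2\rfloor}3\}$ and at most $m_1\le kd+k^3$. ∎

### 4.4 Unknown covariances and discriminant error

The $\tilde O(T^{12/13})$ bound of [DHZ24] concerns two Gaussians with unknown covariances. For bounded parameters, extra clusters improve it to $\tilde O(\sqrt T)$ for any number of components. The proof is in Appendix C.

**Theorem 4.6.** Allow components $\mathcal N(\mu_j,\Sigma_j)$ with $|\mu_j|\le R$ and $R^{-1}I\preceq\Sigma_j\preceq RI$. There is an $m=m(d,k,R)$ for which $\mathrm{Err}_m(T)=O(\sqrt T\log^{d+1/2}T)$.

Hard assignments behave differently, already with identity covariances.

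**Proposition 4.7.** If $\mathbf{LCE}$ is replaced by $\mathbf{DCE}$, then $\mathrm{Err}_m(T)=\Theta(T)$ for every fixed $m$.

*Proof.* Fix distinct $\theta_1,\dots,\theta_{m+1}\in(0,1)$, and let $\sigma=c/\sqrt T$. Let $G_l$ have means $\pm\sigma e_1$, with weights in the ratio $e^{-2\sigma\theta_l}:1$. Its first discriminant group is $g_l(x)=\mathbf 1[x_1>\theta_l]$. All these measures are within $O(\sigma)$ of $\delta_0$ in moment distance.

Repeat the proof of Lemma 4.3 with these $g_l$, taking the $\psi_l$ dual to the independent functions $g_l\phi$ on the unit ball. Then $B_l(h)=c'|\int\psi g_lp_1|\ge c'|\gamma_l|-O(\sigma)$. Hence $\sum_lB_l(h)\gtrsim1$, and the rest of that proof gives $\Omega(T)$. ∎

## 5 Discussion

For likelihood calibration, the limit on cluster-then-predict is the number of directions in which the posteriors remain uncertain. This is why its exponents differ from those of parameter estimation. On the line, the $k-2$ budgets from $k$ to $2k-3$ all give the same rate, and two more clusters bring the error down to $\sqrt T$.

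Several questions remain. For $d\ge2$ and $k\ge3$, we do not know the exact exponents when $m_0\le m<m_1$. Our constants depend on $d$, $k$ and $R$, and we make no claim about computational efficiency. The number of clusters in Theorem 4.6 is not explicit, and it would be interesting to determine it even for two Gaussians on the line.

## A Proofs for Section 3

We first turn a function space into a clustering with bounded coefficients. Functions on a closed ball are extended to $\mathbb R^d$ by projecting their argument onto the ball.

**Lemma A.1.** Let $W$ be a space of continuous functions on a closed ball that contains the constants and has dimension at most $m$. There is an $m$-clustering $h$ such that every $u\in W$ equals $\sum_ic_ih_i$ with $|c_i|\le(2m+1)\|u\|_\infty$.

*Proof.* Let $N=\dim W$. Choose points $x^1,\dots,x^N$ that maximize the absolute determinant of a basis of $W$ evaluated at them. By Cramer's rule, the associated Lagrange basis satisfies $|\ell_i|\le1$. Every $u\in W$ equals $\sum_iu(x^i)\ell_i$, and in particular $\sum_i\ell_i=1$.

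Set $h_i=(1+\ell_i)/(N+1)$ for $i\le N$, and $h_i=0$ otherwise. These functions are nonnegative and sum to one. The identity $\ell_i=(N+1)h_i-\sum_lh_l$ gives the coefficient bound. ∎

*Proof of Lemma 3.4.* We may assume that $n$ exceeds a large constant. Let $X$ be the ball of radius $R+\sqrt d+\sqrt{2\log n}$, which has probability at least $1-1/n$. Let $V$ be the given space, and put
$$\tilde A_z=e^{-|z|^2/2}A_z,\qquad \hat\Lambda=\mathbb E_{\hat G}\tilde A_z\in V.$$
If $\hat\Lambda>0$ on $X$, let $W=\{A/\hat\Lambda:A\in V\}$, restricted to $X$. Otherwise let $W$ be the constants. In both cases $W$ contains the constants, and Lemma A.1 gives a clustering $h$.

By Markov's inequality, $\Gamma\le n^{-1/8}$ except with probability $O(n^{-1/2})$. Work on this event. Lemma 3.3 and the residual bound give $|\hat\Lambda-\Lambda_G|\lesssim\Gamma e^{C|x|}$. Since $e^{C|x|}=n^{o(1)}$ on $X$, we have $\hat\Lambda\ge\Lambda_G/2$ there. The function $u_j=w_j\tilde A_{\mu_j}/\hat\Lambda\in W$ then satisfies, on $X$,
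$$|u_j(x)-f(j\mid x)|\le\frac{w_j\big|\tilde A_{\mu_j}(x)-e^{\langle x,\mu_j\rangle-|\mu_j|^2/2}\big|+|\Lambda_G(x)-\hat\Lambda(x)|}{\hat\Lambda(x)}\lesssim\Gamma e^{C|x|}.$$
In particular, $\|u_j\|_\infty\le2$. Off the event, set $u_j=0$. In either case $u_j$ is a combination of the $h_i$ with $O(1)$ coefficients. Averaging over the sample and a fresh $x$,
$$\mathbb E|u_j(x)-f(j\mid x)|\lesssim\mathbb E\,\Gamma+n^{-1/2}\lesssim n^{-\alpha}.$$

Now use the phases $I=\{2^i,\dots,2^{i+1}-1\}\cap[T]$, each clustered from the $n=2^i-1$ earlier features. Since $\mathrm{Cal}_I$ is a seminorm,
$$\mathrm{Cal}_I(f(j\mid\cdot))\le C\max_l\mathrm{Cal}_I(h_l)+\sum_{t\in I}|u_j(x_t)-f(j\mid x_t)|.\tag{4}$$
For a valid forecaster, the right side has expectation $O(2^{i/2}+2^{i(1-\alpha)})$. Summing over $j$ and the phases gives $O(T^{1-\alpha})$. ∎

## B Proof of Lemma 4.5

List the atoms as $\nu_1<\dots<\nu_k$ and $\mu_1<\dots<\mu_k$, allowing zero weights. Call a monic polynomial *nodal* if its roots lie in $[-R,R]$. There is a constant $C_0$ such that $|\mathbb E_GU-\mathbb E_{\hat G}U|\le C_0\varepsilon$ for every nodal $U$ of degree at most $2k$. Define
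$$\hat P(z)=\prod_i(z-\nu_i),\qquad P_j(z)=\prod_{i\ne j}(z-\mu_i),\qquad \kappa=\min_{S\text{ monic},\ \deg S=k-1}\mathbb E_{\hat G}S^2.$$
Projecting the roots of $S$ onto $[\nu_1,\nu_k]$ does not increase $|S|$ on that interval. So we can fix a nodal minimizer $S$.

We use two observations. First, since $\hat P$ vanishes on the support of $\hat G$,
$$w_j|\hat P(\mu_j)P_j(\mu_j)|=|\mathbb E_G\hat PP_j|\le C_0\varepsilon.\tag{5}$$
Second, if $\kappa>2C_0\varepsilon$, then every nodal $U$ of degree $k-1$ satisfies
$$\tfrac12\mathbb E_{\hat G}U^2\le\mathbb E_GU^2\le2\,\mathbb E_{\hat G}U^2.\tag{6}$$
In that case $w_jP_j(\mu_j)^2=\mathbb E_GP_j^2\ge\kappa/2$, so all the weights of $G$ are positive.

**Degree $2k-1$.** Take $Q=\hat PS$. If $\kappa\le2C_0\varepsilon$, then $\mathbb E_G\hat P^2$ and $\mathbb E_GS^2$ are both $O(\varepsilon)$, and Cauchy–Schwarz gives the claim. Otherwise, (6) gives
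$$w_jS(\mu_j)^2\le2\kappa\le4w_jP_j(\mu_j)^2.$$
Thus $|S(\mu_j)|\le2|P_j(\mu_j)|$, and (5) yields $\mathbb E_G|Q|\le2kC_0\varepsilon$.

**Degree $2k-2$.** If $\kappa\le\sigma^{2k-2}$, take $\tilde Q=S^2$. Then $\mathbb E_G\tilde Q\le\sigma^{2k-2}+C_0\varepsilon$, which suffices.

Suppose instead that $\kappa>\sigma^{2k-2}$. Let $\Delta=\nu_{a+1}-\nu_a$ be the largest gap between fitted atoms. Since $\kappa\le(k\Delta)^{2k-2}$, we have $\Delta\ge\sigma/k$. Let $S_-$ be a monic polynomial of degree $a-1$ minimizing $\sum_{i\le a}\hat w_iS_-(\nu_i)^2$, chosen with roots in $[\nu_1,\nu_a]$. Call the minimum $\kappa_-$. Define $S_+$, of degree $k-a-1$, in the same way from the atoms to the right of the gap. Take
$$\tilde Q=\hat P\,S_-S_+.$$
Fix a small constant $c>0$. We bound $\mathbb E_G|\tilde Q|$ in two cases.

*Case 1: $\varepsilon>c\kappa\Delta$.* Here $\Delta\lesssim\varepsilon/\sigma^{2k-2}$. All roots of $\tilde Q$ lie within $k\Delta$ of $\nu_1$, so $|\tilde Q(z)|\lesssim(z-\nu_1)^{2k-2}+\Delta^{2k-2}$. Therefore
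$$\mathbb E_G|\tilde Q|\lesssim\varepsilon+\Delta^{2k-2}\lesssim\varepsilon+\sigma^{2k-2}\big(\varepsilon/\sigma^{2k-1}\big)^{2k-2},$$
which suffices.

*Case 2: $\varepsilon\le c\kappa\Delta$.* For small $c$, (6) applies. We first show that the two supports are close.

Let $U\ne0$ have degree less than $k$. By the definition of $\kappa$, we have $\hat w_i\prod_{l\ne i}(\nu_i-\nu_l)^2\ge\kappa$ for each $i$. Lagrange interpolation at the $\nu_i$ therefore bounds the coefficients of $U$ by $C(\mathbb E_{\hat G}U^2/\kappa)^{1/2}$. Put $\rho_G(U)=\mathbb E_G[zU^2]/\mathbb E_GU^2$, which lies in $[-R,R]$. Then
$$|\rho_{\hat G}(U)-\rho_G(U)|=\frac{\big|(\mathbb E_{\hat G}-\mathbb E_G)[(z-\rho_G(U))U^2]\big|}{\mathbb E_{\hat G}U^2}\lesssim\frac\varepsilon\kappa.$$
Under the isomorphism $U\mapsto(\sqrt{w_j}\,U(\mu_j))_j$, the function $\rho_G$ is the Rayleigh quotient of $\mathrm{diag}(\mu_1,\dots,\mu_k)$. The same holds for $\hat G$. The Courant–Fischer theorem gives $|\mu_j-\nu_j|\lesssim\varepsilon/\kappa$, which is at most $\Delta/4$ for small $c$.

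Consequently, any atom or root on the left of the gap is at distance $\Theta(\Delta)$ from any atom or root on the right. Fix $j\le a$, and let $U=S_-\prod_{i>a}(z-\nu_i)$, which is nodal of degree $k-1$. Then
$$\mathbb E_{\hat G}U^2\lesssim\Delta^{2(k-a)}\kappa_-\lesssim\mathbb E_{\hat G}P_j^2.$$
The second inequality holds because $P_j$ is a monic polynomial of degree $a-1$ times $\prod_{i>a}(z-\mu_i)$. Applying (6) to both ends,
$$w_jS_-(\mu_j)^2\Delta^{2(k-a)}\lesssim\mathbb E_GU^2\lesssim\mathbb E_GP_j^2=w_jP_j(\mu_j)^2.$$
Also $|S_+(\mu_j)|\lesssim\Delta^{k-a-1}$. Hence $|S_-(\mu_j)S_+(\mu_j)|\lesssim|P_j(\mu_j)|/\Delta$, and (5) gives
$$w_j|\tilde Q(\mu_j)|\lesssim\varepsilon/\Delta\lesssim\varepsilon/\sigma.$$
The case $j>a$ is symmetric. Since $\varepsilon/\sigma=\sigma^{2k-2}\cdot\varepsilon/\sigma^{2k-1}$, the lemma follows. ∎

## C Proof of Theorem 4.6

Let $\mathcal P\subset\mathbb R^D$ be the compact convex set of allowed parameters $\theta=(\mu,\Sigma)$, and let $\phi_\theta$ be the corresponding density. Mixing measures now have $k$ atoms in $\mathcal P$.

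We use a standard fact from subanalytic geometry. Call a set or function *definable* if it is first-order definable over the real field using real analytic functions restricted to compact boxes.

**Fact C.1** ([Dri86, DM96]). Every definable family of nonempty sets has a definable choice function. Every definable function of $\tau\in(0,1)$ is given near zero by a convergent Laurent series in $\tau^{1/p}$, for some integer $p\ge1$.

**Lemma C.2.** There is an integer $L\ge1$ with the following property. Let $U$ and $U'$ be linear combinations of at most $2k$ densities $\phi_\theta$ each. If every parameter of $U$ is at distance at least $\delta$ from every parameter of $U'$, then $\|U+U'\|_2\gtrsim\delta^L\|U\|_2$.

*Proof.* For $0<\delta\le\operatorname{diam}\mathcal P$, let $\omega(\delta)$ be the infimum of $\|U+U'\|_2$ over such pairs with $\|U\|_2=1$. The inner product $\langle\phi_\theta,\phi_{\theta'}\rangle$ is analytic near $\mathcal P\times\mathcal P$, so $\omega$ is definable. It is also nondecreasing. By Fact C.1, it suffices to show that $\omega(\delta)>0$.

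Suppose that $\omega(\delta)=0$. Choose a definable curve of pairs with $\|U_\tau\|_2=1$ and $\|U_\tau+U'_\tau\|_2\le\tau$. After replacing $\tau$ by a power, all coefficients are Laurent series in $\tau$. The parameters are bounded, so they are power series. Their limits $\theta_i$ (for $U$) and $\theta'_l$ (for $U'$) remain at distance at least $\delta$.

The map $\theta\mapsto\phi_\theta\in L^2$ is smooth, and each derivative is a polynomial in $x$ times $\phi_\theta$. Taylor expansion therefore writes $U_\tau$ as a finite sum of terms $\tau^rU^{(r)}$ with $r\le0$, plus $O(\tau)$ in $L^2$. Each $U^{(r)}$ is a sum of polynomials times the $\phi_{\theta_i}$. Since $U_\tau$ is bounded, the terms with $r<0$ vanish. So $U_\tau$ converges to such a sum, of norm one. Likewise, $U'_\tau$ converges to a sum of polynomials times the $\phi_{\theta'_l}$, and the two limits add to zero.

This is impossible, because Gaussians with distinct parameters are linearly independent over the polynomials. Indeed, on a generic line through the origin their exponents are distinct quadratics without constant term, and one summand dominates at infinity. ∎

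**Locating the components.** Let $\hat G$ be any mixing measure, and let $\delta_j$ be the distance from the true parameter $\theta_j$ to the nearest atom of $\hat G$. We claim that
$$w_j\delta_j^L\lesssim\|p_G-p_{\hat G}\|_2.\tag{7}$$
Assume $\delta_j>0$. Join two true parameters when they are at distance less than $\delta_j/k$, and let $A$ be the connected component of $\theta_j$. Every member of $A$ is at distance at least $\delta_j/k$ from all other true parameters and from all atoms of $\hat G$. Apply Lemma C.2 to $U=\sum_{i\in A}w_i\phi_{\theta_i}$ and $U'=p_G-p_{\hat G}-U$. By positivity, $\|U\|_2\gtrsim w_j$, which proves (7).

**Estimating the density.** Let $\mathcal B$ be a ball of radius $C\sqrt{\log n}$, large enough that every characteristic function in the model has $L^1$ and $L^2$ norm at most $1/n$ outside it. Choose $\hat G$ so that the characteristic function of $p_{\hat G}$ is closest to the empirical one in $L^2(\mathcal B)$.

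The empirical characteristic function has expected $L^2(\mathcal B)$ error at most $\sqrt{|\mathcal B|/n}$. By McDiarmid's inequality, its error is $O(\sqrt{|\mathcal B|\log n/n})$ with probability at least $1-1/n$. On this event, Plancherel's theorem and Fourier inversion give
$$\|p_G-p_{\hat G}\|_2+\|p_G-p_{\hat G}\|_\infty\le\varepsilon_n:=Cn^{-1/2}(\log n)^{(d+1)/2}.$$

**Building the clustering.** Let $X$ be a ball of radius $C\sqrt{\log n}$ that has probability at least $1-1/n$ in every model. On $X$, let $W$ be spanned by the constants and the functions
$$\frac{\partial_\theta^\beta\phi_{\hat\theta_i}}{p_{\hat G}+\varepsilon_n},\qquad i\le k,\quad|\beta|<L,$$
where the $\hat\theta_i$ are the atoms of $\hat G$. Its dimension is at most $m=1+k\binom{L-1+D}{D}$. Obtain $h$ from Lemma A.1.

Let $A_j$ be $w_j$ times the Taylor approximation of $\phi_{\theta_j}$, of degree $L-1$, around the nearest fitted parameter. The derivatives of order $L$ are bounded uniformly in $x$ and $\theta\in\mathcal P$. On the event above, (7) therefore gives $\|A_j-w_j\phi_{\theta_j}\|_\infty\lesssim\varepsilon_n$. Hence $|A_j|\lesssim p_{\hat G}+\varepsilon_n$, and $u_j=A_j/(p_{\hat G}+\varepsilon_n)\in W$ is bounded by a constant. Pointwise on $X$,
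$$p_G\,|f(j\mid\cdot)-u_j|\le|w_j\phi_{\theta_j}-A_j|+|u_j|\,|p_{\hat G}+\varepsilon_n-p_G|\lesssim\varepsilon_n.$$
Off the event, set $u_j=0$. Integrating over $X$, and adding the two exceptional probabilities, gives
$$\mathbb E|f(j\mid x)-u_j(x)|\lesssim n^{-1/2}(\log n)^{d+1/2}.$$
Summing (4) over doubling phases proves the theorem. ∎
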